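# A Short Proof of the Asymptotic Optimality of the PCA–Wiener Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singer and Wu denoise tomographic projections by weighting the sample principal components, and they determine the limit of the weights that minimize the mean squared error on a new observation. Their derivation imports the phase transition of high-dimensional principal component analysis (PCA). In this paper, we give a short proof of their result that includes the phase transition itself. We assume a signal of fixed finite rank, noise with independent and identically distributed entries having a finite fourth moment, and a dimension proportional to the sample size. The proof has two ingredients. First, a count of nonbacktracking walks shows that the sample covariance matrix acts on each signal direction, and on the error of the sample mean, like an explicit tridiagonal matrix. Second, the eigenvectors of that matrix are geometric sequences, and normalizing them gives the filter. The only result taken from random matrix theory is the classical upper bound on the norm of the noise matrix. Repeated, critical, and subcritical spikes need no separate treatment.

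## 1. Introduction

Tomographic projections taken at unknown directions can be sorted by comparing them with one another, provided that they are first denoised. For this purpose, Singer and Wu [15] expand each projection in the eigenvectors of the sample covariance matrix and shrink the coefficients. When the number of pixels $p$ is comparable to the number of projections $n$, these eigenvectors are themselves noisy, and the classical Wiener weights are too large. The main theoretical result of [15], equations (4.22)–(4.29) there, is the almost sure limit of the optimal weights in the spike model.

The derivation in [15] starts from the known limits of the sample eigenvalues and eigenvectors [4, 5, 11, 13], and most of the difficulty lies in those limits. Two further steps need care. The residual of a sample eigenvector is taken to be uniformly distributed on a sphere, which relies on rotational invariance of the noise. Also, the error of the sample mean is discarded, although its norm does not tend to zero in this regime.

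The standard approach to the eigenvector limits is that of Benaych-Georges and Nadakuditi [6]. It uses the norm of the noise, its limiting spectral distribution, and an isotropic law, that is, the convergence of bilinear forms of its resolvent. Outliers are located as zeros of a determinant, and overlaps are obtained from the derivative of an integral transform. Repeated and subcritical spikes require additional arguments. This approach was developed for denoising by Dobriban, Leeb, and Singer [9], assuming more than six moments, and by Ding [8], using local laws and all moments.

A different approach, due to Noiry [12], computes the spectral measure in the direction of a spike from its Stieltjes transform and finds its atom as a residue. For Wigner-type models, Au [3] and Geng et al. [10] prove isotropic laws by the moment method, identifying the leading walks and then establishing concentration.

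In this paper, we keep the bound on the norm of the noise and prove everything else. We use no limiting spectral distribution, resolvent, determinant, or complex analysis. The isotropic law is needed only for nonbacktracking walks. There it has no leading term, and it follows from one fourth moment estimate that factors over vertices. What remains is a linear recurrence with constant coefficients.

The tools have earlier sources. The relation between nonbacktracking walks and the orthogonal polynomials of random matrix theory is explained by Sodin [16], and recurrences for weighted nonbacktracking walks are studied in [2]. Tridiagonal forms of Gaussian covariance matrices appear in [14] and, with a spike, in [7]. The Jacobi matrix produced by the Lanczos iteration is used for spike detection in [1]. The idea of viewing the matrix from the direction of the spike is that of [12]. Our contribution is the short proof obtained by combining these ideas; the limiting formulas are known.

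Section 2 states the theorem. Section 3 contains the probabilistic estimate, and section 4 derives the tridiagonal matrix and its eigenvectors. The proof is completed in section 5 and discussed in section 6. Appendix A treats the independent continuity statement [15, Proposition 2.1].

## 2. PCA and Wiener filtering

### 2.1. The spike model

Let $n\to\infty$ and $p/n\to\gamma\in(0,\infty)$. Fix $\sigma>0$ and $\lambda_1\ge\dots\ge\lambda_K>0$, and put $\lambda_k=0$ for $k>K$. The observations are

$$y_i=x_i+\xi_i,\qquad x_i=\mu+\sum_{j=1}^K\sqrt{\lambda_j}\,z_{ij}u_j,\qquad i=1,\dots,n. \tag{2.1}$$

The mean $\mu$ and the orthonormal vectors $u_1,\dots,u_K\in\mathbb R^p$ are deterministic and may depend on $n$ in any way. The vectors $z_1,z_2,\ldots\in\mathbb R^K$ form an independent and identically distributed (i.i.d.) sequence with mean zero and identity covariance. Thus, the signal has covariance $\Sigma=\sum_j\lambda_ju_ju_j^T$.

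The noise is independent of the signal. The matrix $[\xi_1,\dots,\xi_n]$ is the upper left $p\times n$ corner of an infinite array of i.i.d. variables with mean zero, variance $\sigma^2$, and finite fourth moment. This is the usual meaning of white noise in this setting; section 6 shows that uncorrelated entries would not suffice.

Let

$$\hat\mu=\frac1n\sum_{i=1}^n y_i,\qquad S=\frac1n\sum_{i=1}^n(y_i-\hat\mu)(y_i-\hat\mu)^T,$$

and let $\hat u_1,\dots,\hat u_p$ be orthonormal eigenvectors of $S$ with eigenvalues $l_1\ge\dots\ge l_p$.

### 2.2. The asymptotically optimal filter

A new observation $y=x+\xi$, independent of the sample, is filtered by

$$\hat x=\hat\mu+\sum_{k=1}^p h_k\langle y-\hat\mu,\hat u_k\rangle\hat u_k. \tag{2.2}$$

As in [15, eq. (4.21)], the error is averaged over $(x,\xi)$ with the sample held fixed. Since $\langle x-\hat x,\hat u_k\rangle=(1-h_k)\langle x-\hat\mu,\hat u_k\rangle-h_k\langle\xi,\hat u_k\rangle$, the mean squared error is

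$$\mathrm{MSE}(h)=\sum_{k=1}^p\big[(1-h_k)^2t_k+\sigma^2h_k^2\big],\qquad t_k=\hat u_k^T\Sigma\hat u_k+\langle\hat\mu-\mu,\hat u_k\rangle^2. \tag{2.3}$$

It is minimized by $\hat h_k=t_k/(t_k+\sigma^2)$.

Put $\mathrm{SNR}_k=\lambda_k/\sigma^2$, and let $r$ be the number of indices with $\mathrm{SNR}_k>\sqrt\gamma$. Define

$$c_k^2=\begin{cases}\dfrac{1-\gamma/\mathrm{SNR}_k^2}{1+\gamma/\mathrm{SNR}_k}&\text{if }k\le r,\\[2mm]0&\text{if }k>r,\end{cases}\qquad\qquad h_k^*=\frac{c_k^2\,\mathrm{SNR}_k}{1+c_k^2\,\mathrm{SNR}_k}.$$

These are the weights (4.26)–(4.28) of [15].

**Theorem 2.1.** *In the model of section 2.1, the following hold almost surely.*

*(i) For every fixed $k$, we have $t_k\to\lambda_kc_k^2$, and therefore $\hat h_k\to h_k^*$.*

*(ii) For every fixed $k$,*

$$l_k\to\begin{cases}(\lambda_k+\sigma^2)(1+\gamma\sigma^2/\lambda_k)&\text{if }k\le r,\\ \sigma^2(1+\sqrt\gamma)^2&\text{if }k>r,\end{cases}\qquad\qquad\sum_{j\le K:\ \lambda_j=\lambda_k}\langle\hat u_k,u_j\rangle^2\to c_k^2,$$

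*and $\langle\hat u_k,u_j\rangle\to0$ for each $j\le K$ with $\lambda_j\ne\lambda_k$.*

*(iii) For every $\varepsilon>0$,*

$$\mathrm{MSE}(h^*)\le\min\{\mathrm{MSE}(h):h_k=0\text{ whenever }l_k<\varepsilon\}+o(1).$$

*If $\gamma\le1$, this also holds for $\varepsilon=0$, that is, with the minimum over all $h\in\mathbb R^p$.*

Part (i) is the asymptotic optimality result of [15], and part (ii) is the phase transition quoted there. Part (iii) adds that the many remaining components are negligible even when taken together. The theorem and its proof also apply when $\mu$ replaces $\hat\mu$ in (2.2), which only removes the second term of $t_k$.

After rescaling, we assume from now on that $\sigma=1$.

## 3. Nonbacktracking walks

We use one result from random matrix theory, due to Yin, Bai, and Krishnaiah [17]. If $W$ is the $p\times n$ corner of an infinite i.i.d. array with mean zero, variance $\delta^2$, and finite fourth moment, and $p/n\to\gamma$, then its operator norm satisfies

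$$\limsup_{n\to\infty}\|W\|/\sqrt n\le\delta(1+\sqrt\gamma)\quad\text{almost surely}. \tag{3.1}$$

Let $Z=[\xi_1,\dots,\xi_n]/\sqrt n$ and $N=p+n$. On $\mathbb R^N=\mathbb R^p\oplus\mathbb R^n$, define

$$H=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad D=\begin{pmatrix}I_p&0\\0&\gamma I_n\end{pmatrix},$$

and

$$Q_{-1}=0,\qquad Q_0=I,\qquad HQ_m=Q_{m+1}+DQ_{m-1}\quad(m\ge0). \tag{3.2}$$

The matrix $Q_m$ preserves the two summands for even $m$ and exchanges them for odd $m$. By (3.1), its norm is almost surely bounded in $n$.

**Lemma 3.1.** *Let $a,b\in\mathbb R^N$ be deterministic vectors whose norms are bounded in $n$. For each $m\ge1$, we have $\langle a,Q_mb\rangle\to0$ almost surely.*

*Proof.* Suppose first that the noise entries are bounded by a constant $M$. Consider walks $i_0,\dots,i_m$ on the complete bipartite graph with $p+n$ vertices, and give each walk the weight $H_{i_0i_1}\cdots H_{i_{m-1}i_m}$. A walk *backtracks* at time $\tau$, where $0<\tau<m$, if $i_{\tau-1}=i_{\tau+1}$. Let $B_m(i,j)$ be the total weight of the walks of length $m$ from $i$ to $j$ that never backtrack, with $B_0=I$.

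*Step 1: The claim holds for $B_m$.* Put $w_i=|a_i|+|b_i|$, and rescale so that $\|w\|\le1$. Expand $\mathbb E\langle a,B_mb\rangle^4$ as a sum over quadruples of nonbacktracking walks. A quadruple contributes only if every edge that it uses is used at least twice. Group these quadruples by their pattern, which records the positions that hold the same vertex. The number of patterns is bounded in terms of $m$.

For a vertex of a pattern, let $d$ be the number of steps incident to it, and let $q$ be the number of the eight endpoints located at it. Then $\sum d=8m$ and $\sum q=8$, so the normalization $n^{-2m}$ equals $\prod n^{-d/4}$. Summing freely over the label of each vertex, we bound the contribution of the pattern by

$$M^{4m}\prod_{\text{vertices}}\Big(n^{-d/4}\sum_{i=1}^Nw_i^{\,q}\Big).$$

Each factor is $O(n^{-q/4})$:

- If $q=0$, a walk passes through the vertex along two different edges, each used at least twice. Hence $d\ge4$, while the sum equals $N$.
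- If $q=1$, then $d$ is odd and at least $2$. Hence $d\ge3$, while the sum is at most $\sqrt N$.
- If $q\ge2$, then $d\ge q$, while the sum is at most $1$.

Therefore, $\mathbb E\langle a,B_mb\rangle^4=O(n^{-2})$. This is summable, so $\langle a,B_mb\rangle\to0$ almost surely.

*Step 2: $\|B_m-Q_m\|\to0$.* Define $A_s$ like $B_s$, but using the walks that backtrack at every time $0<\tau<s$. Thus $A_0=I$; for odd $s$ the entries of $A_s$ are $(H_{ij})^s$; and for even $s\ge2$ it is diagonal with entries $\sum_j(H_{ij})^s$. We have

$$\sum_{s=0}^m(-1)^sA_sB_{m-s}=0\qquad(m\ge1). \tag{3.3}$$

Indeed, if the set of backtracking times of a walk is $\{1,\dots,k\}$ with $0\le k<m$, then the walk is counted exactly for $s=k$ and $s=k+1$. All other walks are never counted.

For $s\ge3$, bounding the row sums gives $\|A_s\|\le N(M/\sqrt n)^s\to0$. Each diagonal entry of $A_2$ is $1/n$ times a sum of $n$ or $p$ independent bounded variables of mean one. Hoeffding's inequality and a union bound therefore give $\|A_2-D\|\to0$ almost surely. Since $A_1=H$, comparing (3.3) with (3.2) gives $\|B_m-Q_m\|\to0$ by induction on $m$.

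*Step 3: Unbounded noise.* Truncate the entries at a large integer $M$, standardize them, and let $H'$ be the resulting matrix. The differences between the old and new entries are i.i.d. with mean zero, finite fourth moment, and variance $\delta_M^2$, where $\delta_M\to0$ as $M\to\infty$. By (3.1), $\limsup\|H-H'\|\le\delta_M(1+\sqrt\gamma)$. Since $Q_m$ is a fixed polynomial in $H$ and $D$, the bounded case gives $\limsup|\langle a,Q_mb\rangle|=O(\delta_M)$ almost surely. Let $M\to\infty$. ∎

## 4. Underlying Jacobi matrix

For $\lambda\ge0$, consider the bounded symmetric operator on $\ell^2(\{0,1,\dots\})$ given by

$$J(\lambda)=\begin{pmatrix}1+\lambda&\sqrt{\gamma(1+\lambda)}&&\\ \sqrt{\gamma(1+\lambda)}&1+\gamma&\sqrt\gamma&\\ &\sqrt\gamma&1+\gamma&\ddots\\ &&\ddots&\ddots\end{pmatrix}.$$

We show that $S$ contains one approximate copy of $J(\lambda_j)$ for each spike. The error of the sample mean behaves like one more spike, of strength $\lambda_0=0$. We write $\approx$ when the difference of the two sides tends to zero in norm.

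### 4.1. Tridiagonal form

**Lemma 4.1.** *There are vectors $f_{j,m}\in\mathbb R^p$, for $0\le j\le K$ and $m\ge0$, such that almost surely*

$$\sqrt\gamma\,f_{0,0}\approx\hat\mu-\mu,\qquad f_{j,0}=u_j\quad(j\ge1),$$

*and, for all fixed indices,*

$$Sf_{j,m}\approx\sum_{m'}J(\lambda_j)_{mm'}f_{j,m'},\qquad\langle f_{i,m},f_{j,m'}\rangle\to\delta_{ij}\delta_{mm'}.$$

*Proof.* In $\mathbb R^n$, let $e=(1,\dots,1)^T/\sqrt n$ and $v_j=(z_{1j},\dots,z_{nj})^T/\sqrt n$. These vectors are asymptotically orthonormal by the strong law of large numbers. Condition on the signal. For $w,w'$ among the vectors $u_j,v_j,e$, regarded as elements of $\mathbb R^N$, Lemma 3.1 gives

$$\langle w',Q_mw\rangle\to\begin{cases}1&\text{if }m=0\text{ and }w=w',\\0&\text{otherwise.}\end{cases} \tag{4.1}$$

By (3.2), it follows that

$$\langle He,Q_mw\rangle=\langle e,Q_{m+1}w\rangle+\gamma\langle e,Q_{m-1}w\rangle\to\begin{cases}\gamma&\text{if }m=1\text{ and }w=e,\\0&\text{otherwise.}\end{cases} \tag{4.2}$$

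With $X=\sum_j\sqrt{\lambda_j}u_jv_j^T$, we have $Xe\approx0$ and

$$\hat\mu-\mu=(X+Z)e\approx He,\qquad S=YY^T,\qquad Y=(X+Z)(I-ee^T). \tag{4.3}$$

Let $T=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, so that $T^2=S$ on $\mathbb R^p$. For vectors $g$ of bounded norm,

$$Tg\approx Hg+\sum_{j=1}^K\sqrt{\lambda_j}\big(\langle v_j,g\rangle u_j+\langle u_j,g\rangle v_j\big)-\langle e,g\rangle He-\langle He,g\rangle e.$$

By (4.1) and (4.2), $T$ acts asymptotically like $H$ on all the vectors $Q_mw$ except $u_j$, $v_j$, $e$, and $Q_1e$. For these,

$$Tu_j\approx Q_1u_j+\sqrt{\lambda_j}\,v_j,\qquad Tv_j\approx Q_1v_j+\sqrt{\lambda_j}\,u_j,\qquad Te=0,\qquad TQ_1e\approx Q_2e.$$

Define

$$g_{0,m}=\gamma^{-1/2}Q_{m+1}e,\qquad g_{j,m}=Q_mu_j+\sqrt{\lambda_j}\,Q_{m-1}v_j\quad(j\ge1).$$

For each $j\ge0$, omitting $j$ from the notation, the preceding relations and (3.2) give

$$Tg_0\approx g_1,\qquad Tg_1\approx g_2+(1+\lambda)g_0,\qquad Tg_m\approx g_{m+1}+Dg_{m-1}\quad(m\ge2).$$

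Here $g_m\in\mathbb R^p$ and $Dg_m=g_m$ for even $m$, while $Dg_m=\gamma g_m$ for odd $m$. Applying $T$ twice, we get

$$\begin{aligned}Sg_0&\approx g_2+(1+\lambda)g_0,\\ Sg_2&\approx g_4+(1+\gamma)g_2+\gamma(1+\lambda)g_0,\\ Sg_{2m}&\approx g_{2m+2}+(1+\gamma)g_{2m}+\gamma g_{2m-2}\qquad(m\ge2).\end{aligned}$$

These are the required relations for $f_{j,0}=g_{j,0}$ and $f_{j,m}=g_{j,2m}/\sqrt{(1+\lambda_j)\gamma^m}$, $m\ge1$.

Orthonormality follows from the symmetry of $S$. By (4.1) and (4.2), $\langle f_{i,0},f_{j,m}\rangle\to\delta_{ij}\delta_{0m}$. Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$. Since $J(\lambda_i)$ is tridiagonal with nonzero off-diagonal entries, there is a polynomial $P$ with $P(J(\lambda_i))\mathbf e_0=\mathbf e_m$. Then $f_{i,m}\approx P(S)f_{i,0}$, and

$$\langle f_{i,m},f_{j,m'}\rangle\approx\langle f_{i,0},P(S)f_{j,m'}\rangle\to\delta_{ij}\langle\mathbf e_0,P(J(\lambda_i))\mathbf e_{m'}\rangle=\delta_{ij}\delta_{mm'}.\qquad∎$$

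### 4.2. Geometric eigenvectors

Put $L(\lambda)=(1+\lambda)(1+\gamma/\lambda)$ and $\beta=(1+\sqrt\gamma)^2$. The function $L$ is strictly increasing on $[\sqrt\gamma,\infty)$, and $L(\sqrt\gamma)=\beta$.

**Lemma 4.2.** *The only eigenvalues of $J(\lambda)$ are $L(\lambda)$, present exactly when $\lambda>\sqrt\gamma$, and $0$, present exactly when $\gamma>1$. Both are simple. A unit eigenvector $\psi$ for $L(\lambda)$ satisfies*

$$\psi(0)^2=\frac{1-\gamma/\lambda^2}{1+\gamma/\lambda}.$$

*Proof.* Suppose $J(\lambda)\phi=l\phi$ with $0\ne\phi\in\ell^2$. Rows $2,3,\dots$ give a recurrence with constant coefficients for $(\phi(m))_{m\ge1}$, whose characteristic roots have product $1$. This sequence tends to zero, and by row $1$ it is not identically zero. Hence, after scaling, $\phi(m)=\rho^m$ for $m\ge1$, where $\rho$ is real, $0<|\rho|<1$, and

$$l=1+\gamma+\sqrt\gamma(\rho+1/\rho)=(1+\sqrt\gamma\rho)(1+\sqrt\gamma/\rho).$$

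Row $1$ now says that $\phi(0)=(1+\lambda)^{-1/2}$, and row $0$ says that $l=(1+\sqrt\gamma\rho)(1+\lambda)$. The two expressions for $l$ agree exactly when $\rho=\sqrt\gamma/\lambda$ or $\rho=-1/\sqrt\gamma$. These give $l=L(\lambda)$ and $l=0$, and the requirement $|\rho|<1$ gives the stated conditions. Finally, summing the geometric series,

$$\frac{\phi(0)^2}{\|\phi\|^2}=\frac{1-\rho^2}{1+\lambda\rho^2}.$$

Substitute $\rho=\sqrt\gamma/\lambda$. ∎

## 5. PCA in high dimensions

*Proof of Theorem 2.1.* Fix an outcome for which Lemma 4.1 holds, (3.1) holds for the noise, and $\|v_j\|\to1$. The rest of the argument is deterministic. With $\varepsilon$ as in (iii), we prove (i) and (ii) together with

$$\max\{t_k:k>r,\ l_k\ge\varepsilon\}\to0. \tag{5.1}$$

Let $(l_*,\hat u_*)$ be an eigenpair attaining this maximum. If the set is empty, take the maximum to be $0$ and $(l_*,\hat u_*)=(\varepsilon,0)$. It suffices to show that every subsequence has a further subsequence along which the claimed limits hold.

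*Step 1: Passing to the limit.* By a diagonal argument, we may assume that $l_*$, each $l_k$, and all inner products among the countably many vectors $f_{j,m},\hat u_k,\hat u_*$ converge. The limiting Gram matrix is positive semidefinite, so it defines a Hilbert space $\mathcal H$ spanned by vectors with these inner products. In Steps 1–3, the same symbols denote these vectors and the limiting eigenvalues.

The matrices $S$ are symmetric and uniformly bounded. Up to a vanishing error, they map each of our vectors to a fixed finite combination of them. They therefore induce a bounded symmetric operator $S$ on $\mathcal H$, for which the tridiagonal relations and the eigenvector equations are exact. For all $g\in\mathcal H$ and $k\ge1$,

$$\langle g,Sg\rangle^{1/2}\le\sqrt\beta\,\|g\|+\sum_{j=1}^K\sqrt{\lambda_j}\,|\langle u_j,g\rangle|, \tag{5.2}$$

$$\langle g,Sg\rangle\le l_k\|g\|^2+l_1\sum_{i<k}\langle\hat u_i,g\rangle^2. \tag{5.3}$$

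For finite combinations, (5.2) is the limit of $\|Y^Tg\|\le\|Z^Tg\|+\|X^Tg\|$, and (5.3) holds before the limit by the ordering of the eigenvalues. Both extend to $\mathcal H$ by continuity.

Let $\mathcal F$ be the closed span of the $f_{j,m}$. On $\mathcal F$, the operator $S$ is $J(\lambda_0)\oplus\dots\oplus J(\lambda_K)$. The complement $\mathcal F^\perp$ is also invariant, and $S\le\beta$ there by (5.2). For $1\le j\le r$, let $\psi_j$ be a unit eigenvector of the $j$th summand with eigenvalue $L(\lambda_j)$. Lemma 4.2 gives the following fact.

> $(*)$ Suppose $Sg=lg$, where $l>0$ or $\gamma\le1$. Then the projection of $g$ onto $\mathcal F$ is a combination of those $\psi_j$ with $L(\lambda_j)=l$. If $l>\beta$, then $g$ equals this projection.

*Step 2: The first $r$ components.* For $k\le r$, some nonzero combination of $\psi_1,\dots,\psi_k$ is orthogonal to $\hat u_1,\dots,\hat u_{k-1}$. By (5.3), $l_k\ge L(\lambda_k)>\beta$. By $(*)$, the orthonormal vectors $\hat u_1,\dots,\hat u_r$ lie in the span of $\psi_1,\dots,\psi_r$, so they form an eigenbasis of that span.

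Comparing the ordered eigenvalues gives $l_k=L(\lambda_k)$. Hence $\hat u_k$ is a unit combination of the $\psi_j$ with $\lambda_j=\lambda_k$. By Lemma 4.2, $\langle\psi_j,f_{i,0}\rangle^2=c_j^2\delta_{ij}$ for $0\le i\le K$. This gives (ii) for $k\le r$. It also gives (i), since by (2.3) and Lemma 4.1,

$$\lim t_k=\sum_{j=1}^K\lambda_j\langle\hat u_k,f_{j,0}\rangle^2+\gamma\langle\hat u_k,f_{0,0}\rangle^2. \tag{5.4}$$

*Step 3: The other components.* Apply (5.3) to the unit vector $g=s^{-1/2}\sum_{m=s+1}^{2s}f_{0,m}$. As $s\to\infty$, we have $\langle g,Sg\rangle=\beta-2\sqrt\gamma/s\to\beta$, while $\langle\hat u_i,g\rangle\to0$ by Bessel's inequality. Thus, $l_k\ge\beta$ for every $k$.

For $k>r$, the vector $\hat u_k$ is orthogonal to $\hat u_1,\dots,\hat u_r$, and hence to $\psi_1,\dots,\psi_r$. By $(*)$, it is orthogonal to $\mathcal F$. Therefore $l_k=\beta$, and all terms in (5.4) vanish. This completes (i) and (ii). The same use of $(*)$ shows that $\hat u_*\perp\mathcal F$, which proves (5.1).

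*Step 4: The mean squared error.* We return to finite $n$. The $k$th term of (2.3) exceeds its minimum by $(1+t_k)(h_k-\hat h_k)^2$. For any $h$ allowed in (iii), we have $h_k=h_k^*=0$ when $k>r$ and $l_k<\varepsilon$. Hence,

$$\mathrm{MSE}(h^*)-\mathrm{MSE}(h)\le\sum_{k\le r}(1+t_k)(h_k^*-\hat h_k)^2+\sum_{k>r,\ l_k\ge\varepsilon}t_k^2.$$

The first sum tends to zero by (i). The second tends to zero by (5.1), because $\sum_kt_k=\operatorname{Tr}\Sigma+\|\hat\mu-\mu\|^2$ is bounded. ∎

## 6. Summary and discussion

We derived the filter of [15] from the norm bound (3.1), a count of nonbacktracking walks, and a geometric series. The threshold $\lambda>\sqrt\gamma$ is the condition that the sequence $(\sqrt\gamma/\lambda)^m$ be square summable, and $c_k^2$ comes from normalizing it. At or below the threshold, $J(\lambda)$ has no nonzero eigenvalue, so no leading sample component correlates with the spike. The case $\lambda=0$ explains why the error of the sample mean is harmless, although $\|\hat\mu-\mu\|^2\to\gamma$.

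Some assumption on the noise beyond uncorrelated entries is necessary. For example, let $\xi$ be a standard Gaussian vector multiplied by $\alpha^{-1/2}$ with probability $\alpha$, and by $0$ otherwise. This noise has identity covariance and finite fourth moments. However, $l_1\ge\max_i\|y_i-\hat\mu\|^2/n\ge\gamma/\alpha-o(1)$, while $l_1\langle\hat u_1,u_1\rangle^2\le u_1^TSu_1\to1+\lambda_1$. For a single spike with $\lambda_1>\sqrt\gamma$ and small $\alpha$, the overlap formula fails.

Some restriction in part (iii) is also necessary when $\gamma>1$, because the basis of $\ker S$ is arbitrary. For Gaussian data, $\hat\mu-\mu$ is independent of $S$, and its projection onto $\ker S$ has squared norm tending to $\gamma-1$. A basis vector chosen along that projection has a nonvanishing $t_k$.

Our proof gives no rates of convergence, which local laws provide under stronger assumptions [8]. We also do not address the extension to signals of unbounded rank that is conjectured in [15] after equation (4.25).

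## Appendix A. Continuity of the Radon transform

For completeness, we prove Proposition 2.1 of [15], which is not used above. The argument is the usual one for traces of Sobolev functions and needs no approximation of $f$. For $\theta\in S^1$, let $R_\theta f(s)=\int f(s\theta+t\theta^\perp)\,dt$.

**Proposition A.1.** *If $f\in L^2(\mathbb R^2)$ is supported in the unit disk, then $\theta\mapsto R_\theta f$ maps $S^1$ continuously into $L^2(\mathbb R)$.*

*Proof.* The Cauchy–Schwarz inequality gives $\|R_\theta f\|^2\le2\|f\|^2$. Since $f$ has compact support, $\hat f$ is smooth, and both $\hat f$ and $\nabla\hat f$ are square integrable. Hence $G=|\hat f|\,|\nabla\hat f|$ is integrable. By Fubini's theorem, the Fourier transform of $R_\theta f$ is $\omega\mapsto\hat f(\omega\theta)$, which is continuous in $\theta$ for each $\omega$. Fixing $\theta_0$ and integrating the angular derivative of $|\hat f|^2$, we get

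$$|\hat f(\omega\theta)|^2\le|\hat f(\omega\theta_0)|^2+2|\omega|\int_{S^1}G(\omega\eta)\,d\eta.$$

The right-hand side does not depend on $\theta$. It is integrable in $\omega$, by Plancherel's theorem for the first term and polar coordinates for the second. Dominated convergence and Plancherel's theorem complete the proof. ∎
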